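# Explicit and finite representer theorems for learning from regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised learning from labeled points and labeled regions is studied, with a regularization term given by differential operators of order $k$ on $\mathbb R^d$. The representer theorem of Gnecco, Gori, Melacci and Sanguineti expresses the minimizer of the functional risk as an integral, for differentiable losses. It is strengthened here in two ways. First, the density of the integral is identified for every convex loss, also where the loss has no derivative. For piecewise affine losses, such as the hinge loss, this gives an exact finite expansion in point and region kernels. Second, for $d\ge2$ each region can be replaced by $N$ weighted points, chosen before the losses and the labels are known, at the price of a uniform error $O(N^{-r}\sqrt{\log N})$ in the risk, where
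$$r=\min\Big\{\frac kd,\ \frac12+\frac{3}{2d}-\frac{d-1}{d(2k-1)}\Big\}>\frac12 .$$
For general regions this exponent is optimal, even if boxes are allowed in place of points.

*Keywords:* learning from regions; representer theorems; hinge loss; box kernels; Sobolev spaces; discrepancy.

## 1. Introduction

A kernel machine is usually trained on finitely many labeled points. A supervisor may also label a whole region of the input space, for instance by stating a rule. Polyhedral regions were incorporated into support vector machines in [1], and multi-dimensional intervals led to the box kernels of [2].

Gnecco, Gori, Melacci and Sanguineti [3] gave a variational theory of this problem, later extended to other constraints [4]. Their *functional risk* integrates the loss over each region. For differentiable convex losses, their Theorem 1 writes the minimizer as an integral of the Green's function against the derivative of the loss. The hinge loss is covered only when the solution avoids the margin throughout each region. To reach a finite expansion, their Theorem 2 passes to the *average risk*, in which the loss is applied to the mean of the function over the region. They bound the gap between the two risks by a multiple of the diameters. This is of order $N^{-1/d}$ when a region is cut into $N$ equal cubes.

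Other work bears on both steps. The general representer theorem [5, 6] covers all convex losses, but at a kink it leaves the density as an unspecified subgradient. Replacing a region by $N$ random points gives a uniform error of order $N^{-1/2}$ [7]. The entropy bounds of [8] stop at this order, which is also that of the optimal dimension-free bounds in [9]. Kernel quadrature [10] is faster, but it needs smooth integrands, and a kink in the loss destroys smoothness. For *affine* hypotheses the problem is that of approximating zonoids, whose optimal rate is $N^{-1/2-3/(2d)}$ [11–14]; see [15] for linear support vector machines. We know of no corresponding result for a Sobolev ball of hypotheses.

We prove the following results for the functional risk.

- For every convex loss, the density in the representation is an explicit single-valued function of the solution (Theorem 1).
- For piecewise affine losses the representation is a finite sum. It can fail to be finite for every loss that is not locally piecewise affine (Theorem 2).
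- For every convex loss, an expansion on $N$ prescribed points per region solves the problem up to an error $O(N^{-r}\sqrt{\log N})$ in the risk (Theorem 3). No larger exponent is possible (Theorem 4).

One always has $r\ge\frac12+\frac1{2d}$, and $r$ tends to the zonoid exponent as $k\to\infty$. For $d=2$ and $k=3$ we get $r=23/20$, whereas both [3] and random sampling give $1/2$.

Several tools are borrowed. The level-set argument in Theorem 1 is familiar from obstacle problems [16]. Random local rules that preserve moments were used by Bourgain and Lindenstrauss [12]. Our count of the cubes near a zero set is in the spirit of Yomdin [17], and the lower bound uses the Plancherel formula for ridge functions [18].

Section 2 fixes the setting. Section 3 contains the exact representer theorems and Section 4 the one with prescribed points. Section 5 proves the lower bound, and Section 6 discusses what remains open. Standard facts, labeled (A1)–(A5), are collected in Appendix A.

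## 2. Learning from labeled regions with convex losses

Let $x_1,\dots,x_\ell\in\mathbb R^d$ be points and $\mathcal X_1,\dots,\mathcal X_{\ell_{\mathcal X}}$ measurable regions of positive volume. Each region carries a density $\rho_\kappa\ge0$ that is integrable, locally bounded and zero outside $\mathcal X_\kappa$. The labels are encoded in convex losses $U_j,V_\kappa:\mathbb R\to\mathbb R$. For $\lambda>0$, the regularized functional risk is
$$R(f):=\sum_j U_j(f(x_j))+\sum_\kappa\int V_\kappa(f(x))\rho_\kappa(x)\,dx+\frac\lambda2\|Pf\|^2 . \tag{1}$$
Here $P$ is a vector of differential operators of order at most $k$ with constant real coefficients, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $\mathcal L^2$. The model of [3], with weight $w$ and loss $V$, has $\rho_\kappa=w1_{\mathcal X_\kappa}/\mathrm{vol}(\mathcal X_\kappa)$, $V_\kappa=V(y_\kappa,\cdot)$ and $U_j=w(x_j)V(y_j,\cdot)$.

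We keep the standing hypothesis of [3], in the form in which it is used there.

**Assumption 1.** *The integer $k$ exceeds $d/2$, and $\|Pf\|$ is equivalent to the usual norm of the Sobolev space $\mathcal W^{k,2}=\mathcal W^{k,2}(\mathbb R^d)$.*

The symbol of $L:=P^\star P$ is then comparable to $(1+|\xi|^2)^k$. So $L$ is elliptic of order $2k$, and its coefficient of order zero, denoted by $a_0$, is positive. The Green's function $g$ of $L$ is the reproducing kernel: $f(\zeta)=(Pf,Pg(\cdot,\zeta))$. For example, $L=(\sigma^2I-\nabla^2)^k$ has $a_0=\sigma^{2k}$.

The *region kernels* of a set $S$ are
$$\beta_\kappa(S,x):=\int_S g(x,\zeta)\rho_\kappa(\zeta)\,d\zeta,\qquad \beta(S,x):=\int_S g(x,\zeta)\,d\zeta ,$$
the second for $S$ of finite volume. We write $t_+=\max(t,0)$ and $\|f\|_T=\sup_T|f|$. Unless stated otherwise, $c,C>0$ are constants that depend only on $d,k,P$ and may change from line to line.

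## 3. Exact representer theorems

Put $\Phi(x,t):=\sum_\kappa\rho_\kappa(x)V_\kappa(t)$, and let $\Phi'_-\le\Phi'_+$ be its one-sided derivatives in $t$. Define
$$\Gamma(x,t):=\operatorname{median}\Big\{-\frac{\Phi'_+(x,t)}\lambda,\ a_0t,\ -\frac{\Phi'_-(x,t)}\lambda\Big\}.$$
The next theorem shows that $\Gamma$ gives the density of the minimizer. For differentiable losses $\Gamma=-\Phi'/\lambda$, and one recovers [3, Theorem 1].

**Theorem 1 (Representer theorem for arbitrary convex losses).** *Under Assumption 1, $R$ has a unique minimizer $f^\circ$ on $\mathcal W^{k,2}$. It is the only $f\in\mathcal W^{k,2}$ that satisfies*
$$f(x)=\sum_j\alpha_jg(x,x_j)+\int g(x,\zeta)\,\Gamma(\zeta,f(\zeta))\,d\zeta \tag{2}$$
*for some $\alpha_j$ with $-\lambda\alpha_j\in\partial U_j(f(x_j))$. Moreover, for every $t$ one has $\Gamma(\zeta,f^\circ(\zeta))=a_0t$ almost everywhere on $\{f^\circ=t\}$.*

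PROOF. The functional $R$ is continuous and strongly convex, so it has a unique minimizer. As in [5, 6], $f$ is the minimizer if and only if
$$f=\sum_j\alpha_jg(\cdot,x_j)+\int g(\cdot,\zeta)\alpha(\zeta)\,d\zeta \tag{3}$$
with $\alpha_j$ as in the statement and a measurable $\alpha$ such that $-\lambda\alpha(\zeta)\in\partial_t\Phi(\zeta,f(\zeta))$ a.e.

We recall the reason. Sufficiency follows from the subgradient inequality and the reproducing property. For necessity, mollify the losses at scale $\epsilon$. The mollified risks converge to $R$ uniformly on bounded sets, and their minimizers $f_\epsilon$ are bounded. Strong convexity gives $f_\epsilon\to f^\circ$ in norm, hence uniformly. Each $f_\epsilon$ satisfies (3) with the derivatives of the mollified losses. For $V_\kappa$ these lie between $V'_{\kappa,-}(f^\circ-o(1))$ and $V'_{\kappa,+}(f^\circ+o(1))$, and similarly for $U_j$. Taking weak-$*$ limits along a subsequence gives (3) for $f^\circ$.

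Since $-\lambda\Gamma(x,t)\in\partial_t\Phi(x,t)$, every solution of (2) is the minimizer. It remains to show that the density $\alpha$ of $f^\circ$ equals $\Gamma(\cdot,f^\circ)$.

Away from the points $x_j$ we have $Lf^\circ=\alpha$, and $\alpha$ is locally bounded. By (A1), $f^\circ\in\mathcal W^{2k,2}_{\rm loc}$ there. Fix $t$. By (A1) again, $\nabla f^\circ=0$ a.e. on $\{f^\circ=t\}$. Applying the same fact successively to the zero sets of the derivatives shows that all derivatives of orders $1,\dots,2k$ vanish a.e. on $\{f^\circ=t\}$. Therefore
$$\alpha=Lf^\circ=a_0t\quad\text{a.e. on }\{f^\circ=t\}. \tag{4}$$

Only countably many values $t$ are kinks of some $V_\kappa$. Outside their level sets, $\alpha=-\Phi'/\lambda=\Gamma$. On their level sets, $\alpha$ equals $a_0f^\circ$ by (4) and lies between $-\Phi'_+/\lambda$ and $-\Phi'_-/\lambda$, so it is the median. This proves (2). The last assertion is (4). ∎

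The density is thus constant on each set where $f^\circ$ sits at a kink. This makes a finite expansion possible without changing the risk.

**Theorem 2 (Finite representer theorem for the risk $R$).** *Let Assumption 1 hold.*

*i. Let $-\infty=t_0<t_1<\dots<t_\nu<t_{\nu+1}=\infty$, and let each $V_\kappa$ be affine with slope $s_{\kappa i}$ on $(t_i,t_{i+1})$. Then*
$$f^\circ=\sum_j\alpha_jg(\cdot,x_j)-\frac1\lambda\sum_\kappa\sum_{i=0}^\nu s_{\kappa i}\,\beta_\kappa(\{t_i<f^\circ<t_{i+1}\},\cdot)+a_0\sum_{\substack{1\le i\le\nu\\ t_i\ne0}}t_i\,\beta(\{f^\circ=t_i\},\cdot). \tag{5}$$

*ii. Let $V$ be convex and not piecewise affine, with finitely many pieces, on some interval $(-b,b)$. Give the unit cube density $1$ and loss $V$. Then one can add two labeled points with quadratic losses so that $f^\circ$ is not a finite linear combination of point kernels and region kernels.*

PROOF. (i) Split the integral in (2) according to the value of $f^\circ$ and use (4). The sets $\{f^\circ=t_i\}$ with $t_i\neq0$ have finite volume because $f^\circ\in\mathcal L^2$.

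(ii) Give two interior points the losses $M(t-b-1)^2$ and $M(t+b+1)^2$. The rest of $R$ is bounded below, and some fixed function annihilates both losses. So for large $M$, the function $f^\circ$ exceeds $b$ at one point and is below $-b$ at the other. By continuity, every open subinterval of $(-b,b)$ has a preimage of positive volume in the cube.

If $V$ is differentiable at $t\in(-b,b)$, then $\partial V$ is continuous at $t$. Hence $-V'(t)/\lambda$ belongs to the essential range of $\alpha$. Applying $L$ to a finite expansion would show that this range is finite. Then $V'$ would take finitely many values on $(-b,b)$, contrary to the hypothesis. ∎

**Remark 1.** For the hinge loss $V_\kappa(t)=(1-y_\kappa t)_+$ with $y_\kappa=\pm1$, put $S_\kappa=\{y_\kappa f^\circ<1,\ |f^\circ|\ne1\}$. Then (5) becomes
$$f^\circ=\sum_j\alpha_jg(\cdot,x_j)+\frac1\lambda\sum_\kappa y_\kappa\beta_\kappa(S_\kappa,\cdot)+a_0\beta(\{f^\circ=1\},\cdot)-a_0\beta(\{f^\circ=-1\},\cdot).$$
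There are at most $\ell+\ell_{\mathcal X}+2$ terms, however the regions overlap. The coefficients of the region kernels are known in advance.

**Remark 2.** The margin terms do occur. Take $L=1-d^2/dx^2$, the hinge loss, and the single region $[-1,1]$ with label $1$ and density $1/2$. For small $\lambda$ put $A=1/(2\lambda)$ and $b=1+\log(1-2\lambda)$. Let $f$ equal $1$ for $|x|\le b$, equal $A+(1-A)\cosh(|x|-b)$ for $b\le|x|\le1$, and continue as a multiple of $e^{-|x|}$. Then $f$ is $\mathcal C^1$ and solves (2). So for small $\lambda$, most of the region lies exactly on the margin, a case excluded in [3, Remark 2].

## 4. Learning with prescribed points

The sets in (5) depend on the solution. We now obtain a finite expansion whose kernels are fixed beforehand and which applies to all convex losses. From here on $d\ge2$, so $k\ge2$. Put
$$\theta:=\frac{d-1}{2k-1},\qquad \gamma_0:=\frac{d+3}2-\theta,\qquad \gamma:=\min\{k,\gamma_0\},\qquad r:=\frac\gamma d .$$
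Note that $0<\theta<1$. Also $k\ne\gamma_0$: otherwise $2\theta$ would be an integer, hence $1$, and $2k-1=2(d-1)$ is impossible.

Given points $z_{\kappa i}$ and weights $\omega_{\kappa i}\ge0$, consider the classical risk
$$R_N(f):=\sum_jU_j(f(x_j))+\sum_\kappa\sum_{i=1}^N\omega_{\kappa i}V_\kappa(f(z_{\kappa i}))+\frac\lambda2\|Pf\|^2 .$$
By Theorem 1, its minimizer has the form
$$f_N=\sum_j\alpha_jg(\cdot,x_j)+\sum_\kappa\sum_{i=1}^N\alpha_{\kappa i}\,g(\cdot,z_{\kappa i}),$$
so it is found by a finite-dimensional convex program.

**Theorem 3 (Representer theorem with prescribed points).** *Let Assumption 1 hold, let the regions be bounded, and let $N\ge2$. There are points $z_{\kappa i}\in\mathcal X_\kappa$ and weights $\omega_{\kappa i}\ge0$, depending only on $\mathcal X_\kappa,\rho_\kappa,k,N$, with the following property. For all convex losses, all labeled points, all $\lambda>0$ and all $f\in\mathcal W^{k,2}$,*
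$$|R(f)-R_N(f)|\le C\Lambda N^{-r}\sqrt{\log N}\,\|Pf\| , \tag{6}$$
*and*
$$\max\big\{R(f_N)-R(f^\circ),\ \lambda\|P(f_N-f^\circ)\|^2\big\}\le C\Lambda N^{-r}\sqrt{\log N}\,\big(\|Pf^\circ\|+\|Pf_N\|\big). \tag{7}$$
*Here $\Lambda$ is the sum of the Lipschitz constants of the $V_\kappa$ on an interval containing the ranges of the functions involved. The constant $C$ depends only on $d,k,P$ and on upper bounds for the densities and the diameters of the regions.*

PROOF. *Step 1: reductions.* Both $R(f_N)-R(f^\circ)$ and $R_N(f^\circ)-R_N(f_N)$ are at least $\frac\lambda2\|P(f_N-f^\circ)\|^2$. Adding them shows that (6) implies (7).

For (6) we treat one region $\mathcal X$ at a time. After rescaling, $\mathcal X\subset\Omega:=[0,1)^d$ and $\mu:=\rho\,dx$ has $\rho\le1$. Let $\Pi$ be the space of polynomials of degree less than $k$, let $D=\dim\Pi$, and let $h=2^{-J}$ with $J\ge1$. We shall construct a positive measure $\mu'$, with the same mass as $\mu$ and at most $Dh^{-d}$ atoms, all in $\mathcal X$, such that
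$$\Big|\int f_+\,d(\mu'-\mu)\Big|\le C\sqrt J\,h^\gamma\qquad\text{whenever }\|f\|_{\mathcal W^{k,2}(\Omega)}\le1. \tag{8}$$

This suffices. On the interval $I=f(\overline\Omega)$, a convex loss can be written as a constant plus $\int_I(t-u)_+\,d\pi(u)$, where the total variation of $\pi$ is at most three times the Lipschitz constant. Also $\|f-u\|_{\mathcal W^{k,2}(\Omega)}\le C\|Pf\|$ for $u\in I$. So (6) follows by taking the largest $J$ with $Dh^{-d}\le N$. If there is none, a single atom will do.

Call the half-open dyadic cubes of side $h$ *cells*. Move the mass of each dyadic cube of side $h^{2k}$ to one of its points in $\mathcal X$. By the Hölder embedding in (A2), this changes $\int f_+d\mu$ by at most $Ch^k$. We may therefore assume that $\mu$ has finite support in $\mathcal X$ and that $\mu(Q)\le h^d$ for each cell $Q$.

*Step 2: choice of the points.* For a cell $Q$, consider the positive measures on the support of $\mu|_Q$ that agree with $\mu|_Q$ on $\Pi$. They form a polytope whose vertices have at most $D$ atoms. Write $\mu|_Q$ as a convex combination of vertices, and draw one vertex with the corresponding probabilities. Do this independently in all cells, and let $\mu'$ be the sum. Then $\mathbb E\mu'=\mu$.

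For a dyadic cube $T$ of side $\delta=nh\ge h$, put $Z_T(p):=\int_Tp_+\,d(\mu'-\mu)$. We claim that some outcome satisfies
$$|Z_T(p)-Z_T(q)|\le C\sqrt J\,h^dn^{(d-1)/2}\min\Big\{\|p-q\|_T,\frac Mn\Big\}+Ch^{d+k}M \tag{9}$$
for all such $T$, all $M$, and all $p,q\in\Pi$ with $\|p\|_T,\|q\|_T\le M$.

By homogeneity take $M=1$. We have $Z_Q(p)=0$ unless $p$ changes sign in $Q$. By (A3), this happens in at most $Cn^{d-1}$ cells of $T$, and $\|p\|_Q\le C/n$ in each of them. Hence $Z_T(p)-Z_T(q)$ is a sum of at most $Cn^{d-1}$ independent centered variables, each bounded by $Ch^d\min\{\|p-q\|_T,1/n\}$. By Hoeffding's inequality (A4), its modulus exceeds the first term of (9) with probability at most $2h^A$, where $A$ can be made as large as we wish by increasing $C$.

There are at most $2h^{-d}$ cubes $T$. For each, the unit ball of $(\Pi,\|\cdot\|_T)$ has an $h^{d+k}$-net with at most $(3h^{-d-k})^D$ elements. A union bound gives an outcome that works for all pairs from these nets. Passing to arbitrary $p,q$ costs at most $Ch^{d+k}$, which proves (9). Fix this outcome.

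*Step 3: counting cubes near the zero set.* Let $\|f\|_{\mathcal W^{k,2}(\Omega)}\le1$. For each dyadic $T$, let $p_T\in\Pi$ be a best uniform approximation of $f$ on $T$, and put $a_T=\|f-p_T\|_T$. For $T\ne\Omega$ with parent $T^*$, put
$$b_T:=a_T+a_{T^*},\qquad M_T:=\|f\|_T+b_T .$$
Then $\|p_T-p_{T^*}\|_T\le b_T$ and $\|p_T\|_T,\|p_{T^*}\|_T\le M_T\le C$. By (A2),
$$\sum_{T\text{ of side }\delta}b_T^2\le C\delta^{2k-d}. \tag{10}$$

Call $T$ *active* if $\inf_T|f|\le b_T$. On an inactive cube neither $p_T$ nor $p_{T^*}$ changes sign, so $Z_T$ vanishes on both. For $\eta>0$, let $\mathcal A(\delta,\eta)$ be the family of active cubes of side $\delta$ with $\eta\delta<M_T\le2\eta\delta$. We claim that
$$\#\mathcal A(\delta,\eta)\le C\delta^{1-d}K(\eta),\qquad K(\eta):=\min\{\eta^{-1/(k-1)},\eta^{-2}\}. \tag{11}$$

Let $c_0=1/(16d)$. By (10), the number of cubes with $b_T>c_0\eta\delta$ is at most
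$$C\delta^{-d}\min\{1,(\delta^{k-1}/\eta)^2\}\le C\delta^{1-d}K(\eta).$$

On any other $T\in\mathcal A(\delta,\eta)$, the oscillation of $p_T$ is at least $(1-4c_0)\eta\delta\ge\eta\delta/2$. So the values of $p_T$ at the ends of some axis-parallel segment in $\overline T$ differ by at least $\eta\delta/(2d)$. By (A3), $|\nabla p_T|\le C\eta$ on $T$. The difference therefore remains at least $\eta\delta/(4d)$ on a family of parallel segments in $\overline T$ whose cross-section has measure at least $c\delta^{d-1}$. On these segments the end values of $f$ differ by at least $s\delta$, where $s:=\eta/(8d)$.

The restriction $\phi$ of $f$ to almost every axis-parallel line belongs to $\mathcal W^{k,2}(0,1)\subset\mathcal C^1$. By the mean value theorem, almost every segment of the family meets the set
$$E:=\{|\phi'|\ge s,\ |\phi|\le16ds\delta\}$$
of its line.

We next bound the number of closed dyadic intervals of length $\delta$ that meet $E$. Let $A$ be the norm of $\phi$ in $\mathcal W^{k,2}(0,1)$. The set $E$ is empty unless $A\ge cs$. In that case put $\nu=\lceil(4A/s)^{1/(k-1)}\rceil$, and cut $(0,1)$ into at most $2\nu$ intervals $I$ with $|I|\le1/\nu$ and $\int_I|\phi^{(k)}|\le A/\nu$. On $I$, a Taylor polynomial $q$ of $\phi'$ of degree $k-2$ satisfies
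$$|\phi'-q|\le A\nu^{1-k}\le s/4 .$$
Thus $E\cap I$ lies in $I\cap\{|q|\ge s/2\}$, a union of at most $2k$ intervals. On each of these, $\phi'$ has constant sign and $|\phi'|\ge s/4$, so the points of $E$ there lie within $128d\delta$ of one another. Consequently $E$ meets at most
$$C\min\{(A/s)^{1/(k-1)},(A/s)^2\}$$
dyadic intervals.

By Fubini's theorem, the integral of $A^2$ over all axis-parallel lines is at most $C$. So the last expression has integral at most $CK(\eta)$. Each cube under consideration contributes at least $c\delta^{d-1}$ to that integral, which proves (11).

*Step 4: summation.* By (10) and the Cauchy–Schwarz inequality, replacing $f$ by $p_Q$ on each cell changes the integral in (8) by at most $2h^d\sum_Qa_Q\le Ch^k$. Moreover,
$$\sum_QZ_Q(p_Q)=Z_\Omega(p_\Omega)+\sum_{T}\big(Z_T(p_T)-Z_T(p_{T^*})\big),$$
where $T$ runs over the active cubes with side $\delta\in[h,1/2]$. Apply (9) to every term. The remainders $Ch^{d+k}M$ add up to at most $Ch^k$, and the main term for $Z_\Omega(p_\Omega)$ is at most $C\sqrt Jh^{(d+3)/2}$.

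The cubes of side $nh$ with $M_T\le h^{k-1}\delta$ contribute at most $C\sqrt Jh^kn^{-(d+1)/2}$. This is summable over dyadic $n$.

Every other cube belongs to $\mathcal A(\delta,\eta)$ for some integer power of two $\eta\ge h^{k-1}$. We bound the minimum in (9) in two ways: by $M_T/n\le2h\eta$, or by $b_T$ followed by Cauchy–Schwarz. By (10) and (11), the family $\mathcal A(\delta,\eta)$ contributes at most
$$C\sqrt J\,h^{(d+1)/2}\min\big\{h\eta K(\eta)\,\delta^{-(d-1)/2},\ K(\eta)^{1/2}\,\delta^{k-d/2}\big\}.$$
For $X,Y>0$, splitting the sum where the two terms cross gives
$$\sum_{\delta\text{ dyadic}}\min\{X\delta^{-(d-1)/2},Y\delta^{k-d/2}\}\le CX^{1-\theta}Y^\theta .$$
The total contribution of a given $\eta$ is therefore at most
$$C\sqrt J\,h^{\gamma_0}\,\eta^{1-\theta}K(\eta)^{1-\theta/2}
=C\sqrt J\,h^{\gamma_0}\cdot\begin{cases}\eta^{-1},&\eta\ge1,\\ \eta^{(k-\gamma_0)/(k-1)},&\eta\le1.\end{cases}$$
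The sum over $\eta\ge h^{k-1}$ is at most $C\sqrt Jh^{\gamma_0}$ if $k>\gamma_0$, and at most $C\sqrt Jh^k$ if $k<\gamma_0$. This proves (8). ∎

**Remark 3.** For Lipschitz losses, put $\varepsilon=C\Lambda N^{-r}\sqrt{\log N}/\lambda$. Then (7) gives
$$\|P(f_N-f^\circ)\|\le\varepsilon+\sqrt{2\varepsilon\|Pf^\circ\|}.$$
The same points serve for all $\lambda$ and for any labeled points supplied later.

## 5. Points versus boxes: A lower bound

One might expect box kernels to represent a region more economically than points. We show that, for general regions, they do not improve the exponent.

Take the loss $t_+$, and for $\mathcal X\subset[0,1]^d$ put $F_{\mathcal X}(f):=\int_{\mathcal X}f_+\,dx$. The loss term of an average risk on $N$ boxes is
$$F(f)=\sum_{i=1}^N\omega_i\,(m_{B_i}f)_+ , \tag{12}$$
where $\omega_i\ge0$ and $m_Bf$ is the mean of $f$ over a box $B\subset[0,1]^d$. Boxes may be degenerate, so points are included. Define
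$$\operatorname{dist}(F,F'):=\sup_{\|Pf\|\le1}|F(f)-F'(f)|,\qquad \mathcal E_N(\mathcal X):=\inf_{F\text{ as in (12)}}\operatorname{dist}(F_{\mathcal X},F).$$
Subtracting from $f$ a fixed function equal to $1$ on the cube transfers lower bounds for $\mathcal E_N$ to the hinge loss on a ball of fixed radius.

The following proposition provides many regions with well-separated risks.

**Proposition 1.** *For all sufficiently small $h=2^{-J}$ there are at least $\exp(ch^{-d})$ subsets of $\Omega$ of volume $1/2$ with the following property. For any two of them, $\mathcal X\ne\mathcal X'$, some $f\in\mathcal C_0^\infty((-1,2)^d)$ with $\|Pf\|\le1$ satisfies $|F_{\mathcal X}(f)-F_{\mathcal X'}(f)|\ge ch^\gamma$.*

PROOF. Halve each cell in the first coordinate. Let $H_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half and $0$ elsewhere. Form $\mathcal X$ by choosing one half of each cell independently and uniformly, and let $\mathcal X'$ be an independent copy. Then
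$$v:=1_{\mathcal X}-1_{\mathcal X'}=\sum_Q\tau_QH_Q ,$$
where the $\tau_Q$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\Delta$ be the supremum of $|(f_+,v)|$ over the functions in the statement. By a union bound over pairs of independent samples, it suffices to prove
$$\operatorname{Prob}(\Delta<ch^\gamma)\le C\exp(-ch^{-d}). \tag{13}$$

Suppose first that $\gamma=k$. By (A4), outside an event of the required probability, at least a quarter of the $\tau_Q$ are nonzero. Place a rescaled nonnegative bump of height $ch^k$ in each half-cell where $v=1$. The sum $f$ has $\|Pf\|\le1$ and $(f_+,v)\ge ch^k$.

Now let $\gamma=\gamma_0$. Choose a dyadic $\delta=nh$ with $\delta^{k-1/2}$ comparable to $h$; then $n\ge4$ for small $h$. Put $s_0:=hn^{-(d-1)/2}$, so that $hs_0$ is comparable to $h^{\gamma_0}$.

For each dyadic $T$ of side $\delta$, let $\chi_T$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside $T$ and equal to $1$ on the concentric cube of side $\delta/2$. Let $\psi$ be the $d$-th derivative of a nonzero function in $\mathcal C_0^\infty(-1,1)$. For a unit vector $\xi$ and $u\in\mathbb R$, define
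$$\Psi_{T,\xi,u}(x):=\psi\Big(\frac{\xi\cdot x-u}h+\chi_T(x)\Big)-\psi\Big(\frac{\xi\cdot x-u}h\Big),\qquad S(\tau):=\sum_T\iint|(\Psi_{T,\xi,u},v)|\,du\,d\xi .$$
The function $\Psi_{T,\xi,u}$ is supported in $T\cap\{|\xi\cdot x-u|\le2h\}$. So it vanishes unless $|u|\le C$, and for given $(\xi,u)$ it is nonzero for at most $C\delta^{1-d}$ cubes. We need three estimates.

*(a) $S\le C\Delta/h$.* Fix $\xi$, a number $|u|\le C$, and a family $\mathcal T$ of at most $C\delta^{1-d}$ cubes. Put $\phi=\xi\cdot x-u+h\sum_{T\in\mathcal T}\chi_T$. The squared Sobolev norm of the last term is at most $Ch^2\delta^{1-d}\delta^{d-2k}\le C$. After multiplication by a fixed cutoff equal to $1$ on $\Omega$, the functions $\phi-hs$ with $|s|\le1$ therefore have bounded norms. The identity
$$\psi(\phi/h)=\frac1h\int(\phi-hs)_+\,\psi''(s)\,ds$$
gives $|(\psi(\phi/h),v)|\le C\Delta/h$. Subtracting the case $\mathcal T=\emptyset$ yields
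$$\Big|\sum_{T\in\mathcal T}(\Psi_{T,\xi,u},v)\Big|\le C\Delta/h .$$
Apply this to the cubes with positive terms and to those with negative terms, then integrate in $(\xi,u)$.

*(b) $S(\tau)\le Cs_0h^{d/2}|\tau|$ for every real vector $\tau$, with $|\tau|$ the Euclidean norm.* We have $|\widehat{\psi'}(t)|^2\le C|t|^{d-1}$. For compactly supported $z\in\mathcal L^2$, Plancherel's formula in $u$ and polar coordinates give
$$\iint\Big|\int\psi'\Big(\frac{\xi\cdot x-u}h\Big)z(x)\,dx\Big|^2du\,d\xi=Ch^2\iint|\widehat{\psi'}(ht)|^2|\hat z(t\xi)|^2\,dt\,d\xi\le Ch^{d+1}\|z\|^2. \tag{14}$$
Now
$$\Psi_{T,\xi,u}(x)=\int_0^1\psi'\Big(\frac{\xi\cdot x-u}h+s\Big)1_{\{\chi_T(x)>s\}}\,ds .$$
Jensen's inequality and (14), applied with $z=v1_{\{\chi_T>s\}}$, give
$$\iint|(\Psi_{T,\xi,u},v)|^2du\,d\xi\le Ch^{d+1}\|v1_T\|^2 .$$
The triples $(T,\xi,u)$ with $\Psi_{T,\xi,u}\ne0$ have total measure at most $C\delta^{1-d}$. By Cauchy–Schwarz,
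$$S\le C\delta^{(1-d)/2}h^{(d+1)/2}\|v\|=Cs_0h^{d/2}|\tau| .$$

*(c) $\mathbb ES\ge cs_0$.* Put $\sigma_T(\xi,u)^2:=\sum_Q(\Psi_{T,\xi,u},H_Q)^2$. The variable $(\Psi_{T,\xi,u},v)$ has second moment $\sigma_T^2/2$ and fourth moment at most $C\sigma_T^4$. By Hölder's inequality, its expected modulus is at least $c\sigma_T$. The support of $\Psi_{T,\xi,u}$ meets at most $Cn^{d-1}$ cells, so $\sigma_T\le Ch^dn^{(d-1)/2}$.

There are at least $(n/2)^d$ cells on which $\chi_T=1$. For each of them, translation and scaling give
$$\iint(\Psi_{T,\xi,u},H_Q)^2\,du\,d\xi=c_1h^{2d+1}.$$
The constant $c_1$ is positive by the identity in (14), with $\psi(\cdot+1)-\psi$ in place of $\psi'$. Indeed, the Fourier transforms of this function and of $H_Q$ are analytic and not identically zero. It follows that
$$\iint\sigma_T\ge\frac{\iint\sigma_T^2}{\sup\sigma_T}\ge\frac{cn^dh^{2d+1}}{h^dn^{(d-1)/2}}=c\,\delta^ds_0 .$$
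Summing over the $\delta^{-d}$ cubes proves (c).

The function $S$ is a seminorm in $\tau$. So it is convex and, by (b), Lipschitz with constant $Cs_0h^{d/2}$. By (c) and (A5), $S\ge cs_0$ outside an event of probability at most $C\exp(-ch^{-d})$. Then (a) gives $\Delta\ge chs_0\ge ch^{\gamma_0}$, which is (13). ∎

A count of the available average risks now shows that the exponent in (6) cannot be increased.

**Theorem 4 (Optimality of the exponent).** *Let Assumption 1 hold.*

*i. For every $N\ge2$ there is a region $\mathcal X\subset[0,1]^d$ of volume $1/2$ with $\mathcal E_N(\mathcal X)\ge c(N\log N)^{-r}$.*

*ii. There is a single region $\mathcal X\subset[0,1]^d$ with $\mathcal E_N(\mathcal X)\ge cN^{-r}(\log N)^{-C}$ for all $N\ge2$.*

PROOF. Since $\mathcal E_N$ is nonincreasing in $N$, we may assume that $N$ is large. We need only consider functionals (12) within distance $1$ of some $F_{\mathcal X}$. Testing with a function equal to $1$ on the cube gives $\sum_i\omega_i\le C$.

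Round the weights and the corners of the boxes down to multiples of $N^{-4k}$. Parametrize each box affinely by the unit cube and use the Hölder embedding in (A2). This shows that rounding moves $F$ by at most $CN^{-2k}$. There are at most $\exp(CN\log N)$ rounded functionals.

(i) Choose $h^{-d}$ comparable to $N\log N$, and so large that Proposition 1 provides more regions than there are rounded functionals. A rounded functional is at distance less than $ch^\gamma/2$ from at most one of these regions. So some region is at distance at least $ch^\gamma/2$ from all rounded functionals. Since $N^{-2k}=o(h^\gamma)$, the claim follows.

(ii) Choose cubes $\Omega_j$ of side $s_j=cj^{-2}$ whose concentric triples are disjoint and contained in $[0,1]^d$. For $N=2^j$, rescale the family used in (i) into $\Omega_j$. Integrals are multiplied by $s_j^d$, and norms of test functions by at most $Cs_j^{d/2-k}$. The separation is thus at least $cs_j^{k+d/2}h^\gamma$, and it is witnessed by functions supported in the triple of $\Omega_j$.

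For large $j$, the same count gives a set $\mathcal X^{(j)}\subset\Omega_j$ for which every functional under consideration errs by at least $cs_j^{k+d/2}h^\gamma$ on such a function. Let $\mathcal X$ be the union of these sets. Then $F_{\mathcal X}=F_{\mathcal X^{(j)}}$ on functions supported in the triple of $\Omega_j$. This proves the bound for $N=2^j$, and monotonicity gives it for all $N$. ∎

The lower bound passes to the minimizers, so the exponent in (7) is optimal too.

**Proposition 2.** *Let $F$ be as in (12), let $0<E<\operatorname{dist}(F_{\mathcal X},F)$, and let $\lambda>0$. There are finitely many labeled points with linear losses such that the minimizers $f^\circ$ and $\tilde f$ of the risks with region terms $F_{\mathcal X}$ and $F$ satisfy*
$$\lambda\|P(\tilde f-f^\circ)\|^2>E\,\big(\|Pf^\circ\|+\|P\tilde f\|\big).$$

PROOF. Name the two functionals $F_1,F_2$ so that $F_1(\phi)-F_2(\phi)=E'>E$ for some $\phi$ with $\|P\phi\|\le1$. There is a finite positive measure $\pi$ on the cube with $\int f\,d\pi\le F_1(f)$ for all $f$, and with equality at $\phi$. For $F_{\mathcal X}$, take Lebesgue measure on $\mathcal X\cap\{\phi>0\}$. For $F$, take the sum of the $\omega_im_{B_i}$ with $m_{B_i}\phi>0$.

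Let $f_i$ minimize $F_i(f)-\int f\,d\pi+\frac\lambda2\|Pf\|^2$. Then $f_1=0$. By positive homogeneity, the second minimum equals $-\frac\lambda2\|Pf_2\|^2$. Testing with $E'\phi/\lambda$ shows that it is at most $-E'^2/(2\lambda)$. Hence $\lambda\|Pf_2\|\ge E'>E$, which gives the required strict inequality.

Finally, by (A2), $\pi$ can be approximated in the dual norm by finitely supported measures. The minimizers move by at most $1/\lambda$ times the approximation error, so the strict inequality persists. ∎

## 6. Discussion

The functional risk has an explicit representer theorem for every convex loss. For the hinge loss its minimizer is a finite sum of point and region kernels, with no condition on the margin. The reason is that $L$ is a local operator: on a level set of the solution it acts as multiplication by $a_0$. If the points or boxes must be fixed before the labels are known, a risk accuracy $\varepsilon$ on the unit ball requires $\varepsilon^{-1/r}$ of them per region in the worst case, and this many points suffice, both up to logarithmic factors.

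Three questions remain open. We have not determined the logarithmic factors. The regions in Theorem 4 are irregular, so a better exponent may be possible when $k>\gamma_0$ and the region is itself a box. Finally, (7) is optimal as a bound over all data, but we do not claim that the resulting distance bound is sharp for a fixed problem and a fixed $\lambda$.

## Appendix A. Facts from analysis and probability

**(A1)** If $L$ is elliptic of order $2k$ with constant coefficients and $Lf\in\mathcal L^2_{\rm loc}$ on an open set, then $f\in\mathcal W^{2k,2}_{\rm loc}$ there [19, Chapter 9]. If $f\in\mathcal W^{1,2}_{\rm loc}$, then $\nabla f=0$ a.e. on every level set of $f$ [20, Lemma 7.7].

**(A2)** For an integer $k>d/2$, the space $\mathcal W^{k,2}$ on a cube or on $\mathbb R^d$ embeds into the bounded Hölder functions of exponent $1/2$ [21, Chapter 4]. On a cube $T$ of side $\delta$, one has $\inf_{p\in\Pi}\|f-p\|_T\le C\delta^{k-d/2}\|\nabla^kf\|_{\mathcal L^2(T)}$, where $\nabla^kf$ collects the derivatives of order $k$ [22, Chapter 4].

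**(A3)** For $p\in\Pi$ and a cube $T$ of side $\delta$, equivalence of norms gives $\|\nabla p\|_T\le C\|p\|_T/\delta$. If $p\ne0$, the points of $T$ within distance $t$ of its zero set have volume at most $Ct\delta^{d-1}$ [23]. In particular, the zero set meets at most $Cn^{d-1}$ of the $n^d$ congruent subcubes of $T$.

**(A4)** A sum of $m$ independent centered variables, each bounded in modulus by $b$, exceeds $tb\sqrt m$ in modulus with probability at most $2e^{-t^2/2}$ [24].

**(A5)** If $\tau$ has independent coordinates in $[-1,1]$, and $S$ is convex and $b$-Lipschitz for the Euclidean norm, then $\operatorname{Prob}(|S-\mathbb ES|\ge t)\le C\exp(-ct^2/b^2)$ with absolute constants. This is Talagrand's inequality [25, Chapter 4].
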